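# A short proof of the ergodic convergence rate of the proximal alternating direction method of multipliers with indefinite proximal regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

The proximal alternating direction method of multipliers (P-ADMM) solves linearly constrained two-block separable convex problems. For problems having a KKT point with a nonzero multiplier, Sun and Liu proved an explicit $\mathcal O(1/t)$ bound on the objective error and the constraint violation of the averaged iterates. Their theorem allows any relaxation factor $\gamma\in(0,\frac{1+\sqrt5}{2})$. The first proximal matrix is positive semidefinite, and the second may be indefinite to an extent that depends on $\gamma$. We give a self-contained proof of this theorem, with the same constant, from one short lemma. The last increment of the second block is appended to the iterate as an extra coordinate, weighted by the indefinite matrix itself. One three-point identity and two elementary estimates then suffice. The proof uses only a lower bound on the indefinite matrix and covers a larger set of parameters.

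**MSC:** 90C25; 90C30

**Keywords:** proximal alternating direction method of multipliers; indefinite proximal term; ergodic convergence rate

## 1 Introduction

Let $\theta_i:\mathcal R^{n_i}\to(-\infty,+\infty]$ be closed proper convex functions, $A_i\in\mathcal R^{l\times n_i}$ $(i=1,2)$, and $b\in\mathcal R^l$. We consider the problem

$$\min\{\theta_1(x_1)+\theta_2(x_2)\mid A_1x_1+A_2x_2=b\}\tag{1}$$

and the following method for solving it.

---

**Algorithm 1** The P-ADMM for (1)

Choose $\beta>0$, $\gamma\in(0,\frac{1+\sqrt5}{2})$, symmetric matrices $G_1,G_2$, and a point $(x_1^0,x_2^0,\lambda^0)$. For $k=0,1,\dots$, compute

$$\begin{cases}
x_1^{k+1}\in\operatorname{argmin}_{x_1}\{\theta_1(x_1)+\frac\beta2\|A_1x_1+A_2x_2^k-b-\frac{\lambda^k}{\beta}\|^2+\frac12\|x_1-x_1^k\|_{G_1}^2\},\\[2pt]
x_2^{k+1}\in\operatorname{argmin}_{x_2}\{\theta_2(x_2)+\frac\beta2\|A_1x_1^{k+1}+A_2x_2-b-\frac{\lambda^k}{\beta}\|^2+\frac12\|x_2-x_2^k\|_{G_2}^2\},\\[2pt]
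\lambda^{k+1}=\lambda^k-\gamma\beta(A_1x_1^{k+1}+A_2x_2^{k+1}-b).
\end{cases}\tag{2}$$

---

Sun and Liu [1, Theorem 3.1] proved an ergodic $\mathcal O(1/t)$ rate for this method, with an explicit constant, under the parameter conditions

$$G_1\succeq0,\quad G_2=\alpha\tau I-\beta A_2^\top A_2,\quad \tau>\beta\|A_2^\top A_2\|,\quad \frac{5-\min\{\gamma,1+\gamma-\gamma^2\}}{5}\le\alpha\le1.\tag{3}$$

They need neither strong convexity nor a bounded feasible set. The difficulty is that $\gamma$ may exceed $1$ while $G_2$ is indefinite.

The semidefinite case is classical. The interval for $\gamma$ and the use of the monotonicity of $\partial\theta_2$ at consecutive iterates can be found in Glowinski [2]; for the proximal version see Xu and Wu [3]. For $\gamma=1$, He and Yuan [4] proved an ergodic rate, and Lu and Yang [5] gave a very short proof for the ADMM by viewing it as a proximal point method in a semidefinite metric. Li *et al.* [6] admit indefinite proximal terms. However, when the objective has no smooth part, the hypothesis of their key estimate [6, Lemma 3.3] forces $G_2\succeq0$.

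For an indefinite $G_2$ of the form in (3) and $\gamma=1$, He *et al.* obtained the threshold $0.8$ for $\alpha$ in [7] and the optimal threshold $0.75$ in [8]. Gu *et al.* [9] study a more general scheme with two multiplier updates. Their semidefinite analysis separates the cases $\gamma<1$, $\gamma=1$ and $\gamma>1$. Its indefinite extension, as summarized in [10], splits the proximal matrix into two semidefinite parts. Chen *et al.* [11] and Tao [12] also combine an indefinite term with a relaxation factor. We have not consulted the full texts of [11, 12] or of the indefinite version of [9], and we make no priority claim about parameter ranges.

The only earlier proof known to us of the theorem of [1], with its constant, is the original one. It consists of three lemmas, a further estimate that splits $G_2$ into two parts, and an appeal to two lemmas of Xu [13]. It applies the three-point identity four times, and it estimates a cross term separately for $\gamma\le1$ and $\gamma>1$.

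In this paper, we prove the theorem from a single lemma. We append $x_2^k-x_2^{k-1}$ to the iterate and give this coordinate the weight $G_2$. The two convexity inequalities then add up to one inequality of proximal point type, in a possibly indefinite metric, with a remainder proportional to $\gamma-1$. The three-point identity is used once, $G_2$ is never split, and one computation serves all $\gamma$.

The simplification lies in this enlarged metric, and the other ingredients are known. Working in a single metric is an idea taken from [4, 5]. The two convexity inequalities and the weighted Cauchy–Schwarz estimate are those of [1–3, 6]. Under (3), the resulting potential agrees with the one in [1, (23)]. The final choice of the multiplier is the standard one used in [13], and we carry it out in full.

Section 2 fixes the notation and the assumptions. Section 3 contains the whole proof. Section 4 gives three scalar examples, none of which the proof needs.

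## 2 Preliminaries

For a symmetric matrix $G$, possibly indefinite, write $\langle v,w\rangle_G=v^\top Gw$ and $\|v\|_G^2=v^\top Gv$. Expanding the squares gives the three-point identity

$$2\langle v-w,w\rangle_G=\|v\|_G^2-\|w\|_G^2-\|v-w\|_G^2.\tag{4}$$

We use the Cauchy–Schwarz inequality in the form

$$2c\langle v,w\rangle\le p\|v\|^2+q\|w\|^2\qquad(p,q\ge0,\ c^2\le pq).\tag{5}$$

If $f$ is convex and $\xi\in\partial f(v)$, then $f(v)-f(w)\le\langle\xi,v-w\rangle$ for all $w$. Adding two such inequalities shows that $\partial f$ is monotone: $\langle\xi-\eta,v-w\rangle\ge0$ for $\eta\in\partial f(w)$.

Put $x=(x_1,x_2)$, $\theta(x)=\theta_1(x_1)+\theta_2(x_2)$ and $A=(A_1,A_2)$.

**Assumption 2.1** The functions $\theta_1,\theta_2$ are closed, proper and convex, and (1) has a KKT point $(x^*,\lambda^*)$, that is,

$$A^\top\lambda^*\in\partial\theta(x^*),\qquad Ax^*=b.\tag{6}$$

We fix any such point. By (6),

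$$\theta(x)-\theta(x^*)\ge\langle\lambda^*,Ax-b\rangle\ge-\|\lambda^*\|\,\|Ax-b\|\qquad\text{for all }x.\tag{7}$$

## 3 Convergence rate of the P-ADMM

We work under the following condition, which is weaker than (3).

**Assumption 3.1** There are numbers $\alpha\in[\frac45,1]$ and $m\in[0,2-\gamma]$ such that

$$G_1\succeq0,\qquad G_2\succeq-(1-\alpha)\beta A_2^\top A_2,\qquad(1-\gamma)^2\le m(5\alpha-4).\tag{8}$$

**Remark 3.1** Condition (3) implies Assumption 3.1 with the same $\alpha$ and $m=\max\{1-\gamma,1-\gamma^{-1}\}$. First,

$$G_2+(1-\alpha)\beta A_2^\top A_2=\alpha(\tau I-\beta A_2^\top A_2)\succeq0.$$

Next, put $g=\max\{1,\gamma\}$. Then $m=|1-\gamma|/g$, and the lower bound on $\alpha$ in (3) reads $5\alpha-4\ge|1-\gamma|g$. Hence $\alpha\ge\frac45$ and $m(5\alpha-4)\ge(1-\gamma)^2$. Finally, $m\le2-\gamma$ because $\gamma^2\le1+\gamma$.

Let $\{(x^k,\lambda^k)\}$ be any sequence satisfying (2), and let $\lambda\in\mathcal R^l$ be arbitrary. For $k\ge1$, set

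$$r^k=Ax^k-b,\qquad d^k=x_2^k-x_2^{k-1},\qquad u^k=A_2d^k.$$

With $N=G_2+\beta A_2^\top A_2$ and $Q=\operatorname{diag}(G_1,N)$, the enlarged iterate and its metric are

$$z^k=(x^k-x^*,\ \lambda^k-\lambda,\ d^k),\qquad H=\operatorname{diag}\Big(Q,\ \frac1{\beta\gamma}I,\ G_2\Big).\tag{9}$$

By (8), $N\succeq\alpha\beta A_2^\top A_2$ and $\|d^k\|_{G_2}^2\ge-(1-\alpha)\beta\|u^k\|^2$. Thus, although $H$ may be indefinite,

$$V_k:=\|z^k\|_H^2+\beta m\|r^k\|^2+2\beta(1-\alpha)\|u^k\|^2\ge0.\tag{10}$$

**Lemma 3.1** *Under Assumptions 2.1 and 3.1, for all $k\ge1$ and $\lambda\in\mathcal R^l$,*

$$2\big[\theta(x^{k+1})-\theta(x^*)-\langle\lambda,r^{k+1}\rangle\big]\le V_k-V_{k+1}.\tag{11}$$

*Proof* For $k\ge0$, put $\tilde\lambda^k=\lambda^k-\beta r^{k+1}$. The optimality conditions of the two subproblems in (2) together say that

$$A^\top(\tilde\lambda^k+\beta u^{k+1})+Q(x^k-x^{k+1})\in\partial\theta(x^{k+1}).$$

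Since $A(x^{k+1}-x^*)=r^{k+1}$, the subgradient inequality gives

$$\theta(x^{k+1})-\theta(x^*)-\langle\lambda,r^{k+1}\rangle\le\langle\tilde\lambda^k-\lambda+\beta u^{k+1},r^{k+1}\rangle+\langle x^k-x^{k+1},x^{k+1}-x^*\rangle_Q.\tag{12}$$

The second block of the inclusion is $A_2^\top\tilde\lambda^k-G_2d^{k+1}\in\partial\theta_2(x_2^{k+1})$. For $k\ge1$ we have $\tilde\lambda^k-\tilde\lambda^{k-1}=\beta[(1-\gamma)r^k-r^{k+1}]$, so the monotonicity of $\partial\theta_2$ gives

$$0\le\beta\langle(1-\gamma)r^k-r^{k+1},u^{k+1}\rangle+\langle d^k-d^{k+1},d^{k+1}\rangle_{G_2}.\tag{13}$$

Add (12) and (13). The terms $\pm\beta\langle r^{k+1},u^{k+1}\rangle$ cancel, and the multiplier update yields

$$\langle\tilde\lambda^k-\lambda,r^{k+1}\rangle=\frac1{\beta\gamma}\langle\lambda^k-\lambda^{k+1},\lambda^{k+1}-\lambda\rangle+\beta(\gamma-1)\|r^{k+1}\|^2.$$

The three products weighted by $Q$, $\frac1{\beta\gamma}I$ and $G_2$ sum to $\langle z^k-z^{k+1},z^{k+1}\rangle_H$. By (4), the left side of (11) is therefore at most

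$$\|z^k\|_H^2-\|z^{k+1}\|_H^2-\|z^k-z^{k+1}\|_H^2+2\beta(\gamma-1)\|r^{k+1}\|^2+2\beta(1-\gamma)\langle r^k,u^{k+1}\rangle.\tag{14}$$

Now apply (8). Using $\|u^k-u^{k+1}\|^2\le2\|u^k\|^2+2\|u^{k+1}\|^2$ in the first line and (5) in the second, we get

$$\begin{aligned}
\tfrac1\beta\|z^k-z^{k+1}\|_H^2&\ge\alpha\|u^{k+1}\|^2+\gamma\|r^{k+1}\|^2-2(1-\alpha)\big(\|u^k\|^2+\|u^{k+1}\|^2\big),\\
2(1-\gamma)\langle r^k,u^{k+1}\rangle&\le m\|r^k\|^2+(5\alpha-4)\|u^{k+1}\|^2.
\end{aligned}$$

Hence the last three terms of (14) sum to at most

$$\beta m\|r^k\|^2-\beta(2-\gamma)\|r^{k+1}\|^2+2\beta(1-\alpha)\big(\|u^k\|^2-\|u^{k+1}\|^2\big).$$

Since $m\le2-\gamma$, this proves (11). $\square$

**Theorem 3.1** *Let Assumptions 2.1 and 3.1 hold, and let $\{(x^k,\lambda^k)\}$ satisfy (2). For an integer $t\ge1$, put $\bar x^t=\frac1t\sum_{k=1}^tx^{k+1}$. Then*

$$|\theta(\bar x^t)-\theta(x^*)|\le\frac Dt\qquad\text{and, if }\lambda^*\ne0,\qquad\|A\bar x^t-b\|\le\frac{D}{t\|\lambda^*\|},\tag{15}$$

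*where*

$$\begin{aligned}
D={}&\frac12\|x_1^1-x_1^*\|_{G_1}^2+\frac12\|x_2^1-x_2^*\|_N^2+\frac12\|x_2^1-x_2^0\|_{G_2+2(1-\alpha)\beta A_2^\top A_2}^2\\
&+\frac1{\beta\gamma}\big(\|\lambda^1\|^2+4\|\lambda^*\|^2\big)+\frac m{2\beta\gamma^2}\|\lambda^1-\lambda^0\|^2.
\end{aligned}\tag{16}$$

*In particular, this holds under Assumption 2.1 and (3), with $m=\max\{1-\gamma,1-\gamma^{-1}\}$.*

*Proof* Let $\|\lambda\|\le2\|\lambda^*\|$. Then $\frac12\|\lambda^1-\lambda\|^2\le\|\lambda^1\|^2+4\|\lambda^*\|^2$. Since $r^1=(\lambda^0-\lambda^1)/(\beta\gamma)$, it follows that $V_1\le2D$. Sum (11) over $k=1,\dots,t$, and use $V_{t+1}\ge0$ and the convexity of $\theta$:

$$\theta(\bar x^t)-\theta(x^*)-\langle\lambda,A\bar x^t-b\rangle\le D/t.$$

Write $e=\theta(\bar x^t)-\theta(x^*)$ and $v=\|\lambda^*\|\,\|A\bar x^t-b\|$. Maximizing over $\|\lambda\|\le2\|\lambda^*\|$ gives $e+2v\le D/t$, and (7) gives $e+v\ge0$. Therefore $\max\{|e|,v\}\le e+2v\le D/t$. $\square$

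**Remark 3.2** Under (3), the constant (16) is the constant (25) of [1]. Indeed, with $\bar G_2=\tau I-\beta A_2^\top A_2$,

$$G_2+2(1-\alpha)\beta A_2^\top A_2=\alpha\bar G_2+(1-\alpha)\beta A_2^\top A_2.$$

The formula printed in [1] contains $\|\lambda\|^2$ with $\lambda$ unspecified. The last line of the proof there fixes the radius $2\|\lambda^*\|$, which gives the term $4\|\lambda^*\|^2$. Example 4.1 shows that the reading $\lambda=\lambda^*$ would be false. The constraint qualification and the rank condition on $A_1$ assumed in [1] are not needed once a KKT point and the iterates exist.

**Remark 3.3** The choice $m=2-\gamma$ in Assumption 3.1 admits all $\alpha$ with

$$\frac45+\frac{(1-\gamma)^2}{5(2-\gamma)}\le\alpha\le1.$$

For $\gamma\ne1$, this interval is strictly larger than the one in (3). For instance, at $\gamma=\frac43$ its lower end is $\frac56$ instead of $\frac89$. At $\gamma=1$ the two intervals coincide, and we do not recover the threshold $0.75$ of [8].

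## 4 Numerical examples

The following examples can be checked by hand. In each of them, $n_1=n_2=l=1$, $A_1=A_2=\beta=1$, $b=0$, $G_1=0$, and the KKT point is $(x_1^*,x_2^*,\lambda^*)=(0,0,1)$. Let $I_{\{0\}}$ denote the indicator function of $\{0\}$, and put $\mu^k=\lambda^k-1$. The multiplier update gives

$$A\bar x^t-b=\frac{\mu^1-\mu^{t+1}}{\gamma t}.\tag{17}$$

In the first two examples, $\gamma=1$ and $G_2=-0.1$, so that (3) holds with $\alpha=0.8$ and $\tau=\frac98$.

**Example 4.1** (The multiplier in the constant) Take $\theta_1(x_1)=x_1+\frac12x_1^2$, $\theta_2=I_{\{0\}}$, $x_2^0=0$ and $\lambda^0=-2$. Then $x_2^k=0$ and $\mu^{k+1}=\mu^k/2$. Hence $\lambda^1=-\frac12$, and $t|A\bar x^t-b|\to\frac32$ by (17). Here $m=0$, so replacing $4\|\lambda^*\|^2$ by $\|\lambda^*\|^2$ in (16) would give $D=\frac54$, and (15) would fail.

**Example 4.2** (The subgradient inequality alone is not enough) Consider the two problems

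$$(\theta_1,\theta_2)=(I_{\{0\}},\,x_2)\qquad\text{and}\qquad(\theta_1,\theta_2)=(x_1,\,I_{\{0\}}).$$

Both objectives equal $x_1+x_2$ on their domains. Apply one step of (2) to each problem in turn. The pair $(x_2,\mu)$ evolves as

$$(0,\ a)\mapsto\big(\tfrac{10}9a,\ -\tfrac19a\big)\mapsto\big(0,\ \tfrac{10}9a\big).$$

Every step satisfies the multiplier update and (12), with $\theta(x)=x_1+x_2$. Yet for $a\ne0$ the residual (17) is unbounded. Thus the theorem cannot be deduced from these two relations alone. Some comparison between different iterates, such as (13), is needed.

**Example 4.3** (Sharpness at $\gamma=\frac43$) This is essentially the example used for the proximal augmented Lagrangian method in [14]. Take $\theta_1=I_{\{0\}}$, $\theta_2(x_2)=x_2$ and $G_2=\alpha-1$ with $\alpha>0$. Then (2) becomes

$$x_2^{k+1}=x_2^k+\frac{\mu^k-x_2^k}{\alpha},\qquad\mu^{k+1}=\mu^k-\gamma x_2^{k+1}.$$

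The characteristic polynomial of this linear map is $s^2-(2-\frac{1+\gamma}\alpha)s+1-\frac1\alpha$. Its value at $s=-1$ is $4-\frac{2+\gamma}\alpha$. For $\alpha<\frac{2+\gamma}4$ there is therefore an eigenvalue below $-1$, and (17) is unbounded when the iteration starts at a corresponding eigenvector. At $\gamma=\frac43$ this threshold is $\frac56$, so the lower bound in Remark 3.3 cannot be improved there.
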